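# Small rotationally invariant swarms need superpolynomial time on noisy ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** A particle swarm optimizer is expected to be insensitive to rotations of the search space, to work with few particles, and to remain effective as the dimension $d$ grows. It is proven that no velocity update rule has all three properties when objective values carry a small relative error. The result covers every rotationally invariant method that stores a limited number of vectors, even with unlimited scalar memory and computation. Under multiplicative noise of size as small as $2^{-d}$, every invariant swarm of $n<d/6$ particles with a spherically symmetric initialization needs, with high probability, $d^{\lfloor (d-1)/(6n)\rfloor}$ iterations to halve the value at its starting centre. The objective function is one explicit, unconstrained, axis-parallel ellipsoid whose condition number satisfies $\log\kappa=O(d^3\log d)$. If $n\le d^{1-c}$ for a fixed $c>0$ and the noise level is at least $d^{-2}$, polynomial condition numbers already force any prescribed polynomial running time. The noise can be replaced by a deterministic star-convex distortion that depends on the method. In contrast, for relative errors up to $1/(100d)$, the same problems are solved in polynomial time by an invariant swarm of $d+1$ particles, and by a single particle that is not invariant. On these problems, a swarm size linear in $d$ is therefore necessary and sufficient for combining rotation invariance with polynomial time.

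**Keywords** Particle swarm optimizer · Rotation invariance · Swarm size · Problem scale · Lower bounds

## 1 Introduction

This paper studies how quickly a particle swarm optimization (PSO) algorithm can solve problems of the following class:

$$\text{minimize } F(x)=(x-x^*)^{\mathsf T}H(x-x^*),\quad x\in\mathbb R^d,\qquad \kappa^{-1}I\preceq H\preceq I,\quad |x^*|\le 1. \tag{1}$$

Such a function is called an *ellipsoid*. It is *axis-parallel* if $H$ is diagonal. An evaluation at $x$ returns $F(x)e^{\zeta}$, where $\zeta$ is a relative error. The aim is to find a point with $F(x)\le\varepsilon$.

PSO was introduced by Kennedy and Eberhart (1995). Bonyadi and Michalewicz (2014) listed six weaknesses of the algorithm and sought one velocity update rule that removes them together. Three of the six are *rotation variance*, *swarm size* (failure with few particles) and *problem scale* (failure to improve the initial solution in high dimension). Their rule, LcRiPSO, contains a perturbation function that the user is free to design. This raises the question of whether some design resolves these three issues within a reasonable running time.

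We show that the answer is negative, for LcRiPSO and for every other rule. There are three results.

1. Under a small amount of multiplicative noise, every rotationally invariant swarm with $o(d)$ particles needs time superpolynomial in $d$ and $\log(\kappa/\varepsilon)$. The hard function is an axis-parallel ellipsoid if the initialization is spherically symmetric, and a randomly rotated one otherwise (Theorem 1 and its corollary).
2. The same holds with exact evaluations for a star-convex function that is close to this ellipsoid and is chosen according to the method (Theorem 2).
3. For relative errors up to $1/(100d)$, polynomial time on axis-parallel ellipsoids is recovered by giving up either the small swarm or the invariance (Theorem 3).

Section 2 reviews the update rules and earlier lower bounds. Section 3 gives precise forms of the three issues. The lower bounds are stated in Sect. 4 and compared with upper bounds in Sect. 5. Section 6 concludes, and the theorems are proven in the appendices.

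## 2 Background

### 2.1 Basics of PSO

Each of the $n$ particles has a position $x^i_t$, a velocity $V^i_t$ and a personal best $p^i_t$. The general rule of Bonyadi and Michalewicz (2014) is

$$V^i_{t+1}=\omega V^i_t+\sum_{j\in\mathcal N^i_t}\varphi_j r^i_{jt}\big(f^i_{jt}(p^j_t)-x^i_t\big),\qquad x^i_{t+1}=x^i_t+V^i_{t+1}. \tag{2}$$

Here $\omega$ and $\varphi_j$ are coefficients, $\mathcal N^i_t$ is a set of neighbours, the $r^i_{jt}$ are random scalars, and $f^i_{jt}$ is the perturbation function. In their specific model, $f$ adds an isotropic Gaussian vector whose standard deviation is computed from distances within the swarm.

### 2.2 Role of the coordinate system

The original PSO multiplies its attraction terms by random diagonal matrices. This ties it to the coordinate axes (Wilke et al. 2007). Hansen et al. (2011) observed that PSO performs very well on ill-conditioned separable functions and deteriorates sharply when they are rotated. The covariance matrix adaptation evolution strategy is unaffected by the rotation, but it stores a full matrix. Invariant methods with much less storage include the specific model of LcRiPSO, SPSO2011 (Bonyadi and Michalewicz 2016), and limited-memory matrix adaptation (Loshchilov et al. 2019).

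### 2.3 Some earlier lower bounds

Ng (2004) showed that rotationally invariant learning algorithms need many examples to learn sparse targets; see also Warmuth et al. (2024). The principle that invariance makes an axis-parallel instance as hard as a randomly rotated one is shared with those works.

In black-box optimization, Teytaud and Gelly (2006) obtained bounds of order $d\log(1/\varepsilon)$ for comparison-based methods. Jägersküpper (2006) showed that ill-conditioning slows down one particular algorithm, the isotropic (1+1) evolution strategy. He later proved bounds linear in $d$ for direct search with isotropic sampling (Jägersküpper 2008).

Another line of work restricts the number of *bits* of memory. Sharan et al. (2019) treated linear regression, and Marsden et al. (2022) treated convex optimization. Their lower bounds are polynomial in $d$ and $\log(1/\varepsilon)$. Blanchard (2024) obtained bounds polynomial in $1/\varepsilon$ for feasibility problems. His separation oracle uses hidden subspaces that are redrawn on nested time scales. That is the closest earlier work in technique, and the idea of nested time scales is taken from it. In the present paper the objective function is a fixed quadratic, the number of bits is unlimited, and the redrawing is supplied by the symmetry of the method itself.

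To our knowledge, no superpolynomial lower bound of this kind was known for rotationally invariant optimizers.

## 3 Three issues in PSO and their significance

### 3.1 Rotation variance

An impossibility result should cover as many rules as possible, so the following model is used.

**Definition** A *$k$-vector method* has a state $(X_t,\theta_t)$. The columns of the $d\times k$ matrix $X_t$ are the stored vectors. The *scalar memory* $\theta_t$ lies in an arbitrary standard Borel space. Initially $X_0=0$. In iteration $t$ the method receives the list $o_t$ of observed values at the $k$ columns, and draws its next state from a Markov kernel $K(X_t,\theta_t,o_t)$. The method is *invariant* if, for every orthogonal matrix $Q$ and all $(X,\theta,o)$,

$$(X',\theta')\sim K(X,\theta,o)\quad\Longrightarrow\quad (QX',\theta')\sim K(QX,\theta,o). \tag{3}$$

The span of the stored vectors is denoted by $W_t$.

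Condition (3) is the distributional form of the rotation invariance considered by Bonyadi and Michalewicz (2014). Invariance under scaling or translation is not required. The scalar memory may contain every value, distance and inner product seen so far, to infinite precision. The method may also know the eigenvalues of $H$ and the law of the noise.

The first move generates the initial swarm, so any spherically symmetric initialization is allowed. An example is one particle at the origin and the others uniform in a ball. Suppose that a different initialization is used, such as uniform sampling in a box. By (3), a run on $F(U\,\cdot)$ with a uniformly random orthogonal $U$ is equivalent to a run on $F$ from a randomly rotated initial swarm. The lower bounds below then hold for the randomly rotated problem. Clamping to a box during the run violates (3) and is not covered.

### 3.2 Swarm size

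A swarm of $n$ particles is a $3n$-vector method. This includes Eq. (2) with any coefficients, topologies and perturbation functions that respect (3), however they are adapted during the run. Further vectors kept by the perturbation function must be added to the count. A full covariance matrix, for example, counts as $d$ vectors. If particles are updated asynchronously, each move counts as an iteration.

### 3.3 Problem scale

A method is said to run in *polynomial time* if it reaches $F\le\varepsilon$, with probability at least $1/2$, in a number of iterations polynomial in $d$ and $\log(\kappa/\varepsilon)$.

The noise is said to have *level* $\sigma\in(0,1]$ if the errors $\zeta$ are independent and identically distributed, and

$$d_{\rm TV}(\zeta,\zeta+a)\le |a|/\sigma\qquad\text{for all } a\in\mathbb R, \tag{4}$$

where $d_{\rm TV}$ is the total variation distance between the two laws. Every unimodal density bounded by $1/\sigma$ satisfies (4). Examples are the uniform law on $[-\sigma,\sigma]$ and the normal law with standard deviation $\sigma$.

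Quadratics with such noise are standard test problems. The fourth CEC05 function (Suganthan et al. 2005) is of this type, and it is one of the two functions on which LcRiPSO was tuned.

### 3.4 Relations between the issues

Bonyadi and Michalewicz (2014) regarded rotation variance as independent of the other issues, and problem scale as a consequence of local convergence. Convergence in the limit, however, does not say when the first substantial improvement occurs. Their scaling experiment used $n=d$ particles, whereas their two-particle experiments used $d\le30$. The next section shows that the three issues are dependent once time is taken into account.

## 4 Main results

### 4.1 Lower bound: general form

Let $d>mL$. Divide the coordinates into $L$ blocks of size $m$ and one last block containing the rest. This gives $\mathbb R^d=E_1\oplus\dots\oplus E_{L+1}$, with orthogonal projections $P_j$. Let $x^*$ be a unit vector in $E_{L+1}$, let $0<\delta<1$, and put

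$$F(x)=|A(x-x^*)|^2,\qquad A=\sum_{j=1}^{L+1}\delta^{j-1}P_j. \tag{5}$$

This is an axis-parallel ellipsoid with $\kappa=\delta^{-2L}$ and $F(0)=1/\kappa$.

**Theorem 1** *Let $k,L\ge1$ and $s\ge2$ be integers, let $T=s^L$, and let $\eta\in(0,1)$ and $\sigma\in(0,1]$. Choose $m$ and $\delta$ in either of the following ways:*

$$\text{(a)}\quad m=36s\,\lceil k+2\ln(12T/\eta)\rceil,\qquad \delta=\frac{\eta\sigma}{d^2T};$$

$$\text{(b)}\quad m=2k,\qquad \delta=\sigma\,(5d^2T/\eta)^{-(s+3)}.$$

*Suppose that $d>mL$. Run any invariant $k$-vector method on the function (5) with noise of level $\sigma$. Then, with probability at least $1-\eta$,*

$$F(v)\ge(1-1/T)\,F(0)\qquad\text{for all } t<T \text{ and all } v\in W_t. \tag{6}$$

Thus no linear combination of the stored vectors is appreciably better than the origin. If the origin is one of the initial particles, this is the problem scale issue in a quantitative form.

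The proof is given in Appendix 1, and its idea is as follows. Invariance forces each new direction to be uniformly random outside the stored span. The value along such a direction is dominated by block $E_1$, and the noise hides the other blocks. To learn about $E_2$, the method must first cancel the component in $E_1$, which takes about $s$ iterations. To cancel a component in $E_2$, it needs about $s$ successive sets of directions prepared in this way, since it cannot store a basis of the block. The costs multiply from block to block.

### 4.2 Lower bound: particle swarms

**Corollary** *Consider an invariant swarm of $n$ particles with a spherically symmetric initialization, under noise of level $\sigma$. In each case below there is an axis-parallel ellipsoid, independent of the update rule, on which the stated number of iterations is needed to reach $F\le F(0)/2=1/(2\kappa)$, with probability at least $1-1/d$.*

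1. *Fix $c\in(0,1)$ and $p\ge1$. If $n\le d^{1-c}$, $\sigma\ge d^{-2}$ and $d$ is large enough, then $d^p$ iterations are needed, and $\kappa\le d^{C}$ with $C=C(c,p)$.*
2. *If $n<d/6$ and $\sigma\ge2^{-d}$, then $d^{\lfloor(d-1)/(6n)\rfloor}$ iterations are needed, and $\log\kappa=O(d^3\log d)$.*

*In particular, for $\sigma\ge 2^{-d}$, invariant swarms of $n=n(d)$ particles can run in polynomial time on all axis-parallel ellipsoids only if $n=\Omega(d)$.*

*Proof* Put $k=3n$ and $\eta=1/d$.

For the first case, use choice (a) with $s=\lceil d^{c/2}\rceil$ and $L=\lceil2p/c\rceil$. Then $d^p\le T\le d^{O(1)}$ and $mL=O(d^{1-c/2})<d$. Also $\kappa\le(d^5T)^{2L}$.

For the second case, use choice (b) with $s=d$ and $L=\lfloor(d-1)/(6n)\rfloor$. Then

$$\ln\kappa=2L\big((d+3)\ln(5d^{L+3})+\ln(1/\sigma)\big)=O(d^3\log d).$$

Finally, if $n/d\to0$ along a sequence of dimensions, then $L\to\infty$ along it. Hence $d^L$ exceeds every polynomial in $d$ and $\log\kappa$. □

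For two particles, the second bound is $d^{\lfloor(d-1)/12\rfloor}$. Theorem 1 applies equally to the limited-memory methods of Sect. 2.2, with $k$ equal to the number of vectors they hold.

### 4.3 Objective functions without noise

The lower bound does not depend on evaluations being random. For a smooth function $h$ on the unit sphere, define

$$F_h(x)=F(x)\exp h\!\left(\frac{x-x^*}{|x-x^*|}\right),\qquad F_h(x^*)=0 .$$

This function is continuously differentiable and positively homogeneous of degree two about $x^*$. Therefore $x^*$ is its only stationary point. It is also *star-convex*, that is,

$$F_h(x^*+\lambda(x-x^*))\le\lambda F_h(x)\qquad (0\le\lambda\le1).$$

When storage is unrestricted, star-convex functions can be minimized in polynomial time (Lee and Valiant 2016).

**Theorem 2** *Take the parameters of Theorem 1 and assume also that $d>3k$. For every invariant $k$-vector method there is a smooth $h$ with $|h|\le\sigma$ such that, when the method is run with exact values of $F_h$, with probability at least $1-2\eta$,*

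$$F_h(v)\ge e^{-2\sigma}(1-1/T)\,F_h(0)\qquad\text{for all } t<T \text{ and all } v\in W_t .$$

The proof is in Appendix 2. The function $h$ depends on the method, and no bound on its derivatives is asserted.

## 5 Comparisons

Theorem 1 has three hypotheses: few vectors, invariance and inexact values. The next theorem, proven in Appendix 3, shows that the function (5) becomes easy when any one of them is removed.

**Theorem 3** *Let $F$ belong to the class (1) and let $0<\varepsilon\le1/2$. In (a) and (b), the errors may be random or adversarial, subject to $|\zeta|\le1/(100d)$.*

(a) *An invariant swarm of $d+1$ particles reaches $F\le\varepsilon$ in $O(d^2\log(1/\varepsilon))$ iterations.*

(b) *If $H$ is diagonal, a single particle with coordinate perturbations reaches $F\le\varepsilon$ in an expected number $O(d^2\log(1/\varepsilon)\log(d\kappa/\varepsilon))$ of iterations.*

(c) *If values are exact and the $r$ distinct eigenvalues of $H$ are known, an invariant 3-vector method reaches $F\le\varepsilon$ with probability at least $1-\eta$ in $O(dr^2\log(\kappa/(\varepsilon\eta)))$ iterations.*

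For $d\ge100$, uniform noise on $[-\sigma,\sigma]$ with $\sigma=1/(100d)$ satisfies the assumptions of both the corollary and parts (a) and (b). On the ellipsoids in the first case of the corollary, these two methods take $O(d^2\log d)$ and $O(d^2\log^2d)$ iterations, while every small invariant swarm takes at least $d^p$. Parts (a) and (b) also apply to exact values of $F_h$ when $|h|\le1/(100d)$. Table 1 summarizes the situation.

**Table 1** The three issues on axis-parallel ellipsoids, with uniform noise of size $1/(100d)$

| Method | Rotation invariant | $o(d)$ particles | Polynomial time |
|---|---|---|---|
| Any small invariant swarm, including LcRiPSO | Yes | Yes | Impossible |
| Theorem 3(a) | Yes | No | Yes |
| Theorem 3(b) | No | Yes | Yes |

## 6 Conclusion and future work

Rotation invariance, a small swarm and polynomial running time are pairwise compatible on slightly noisy axis-parallel ellipsoids, but the three cannot be obtained together. An invariant method must store the directions it learns as vectors, and no amount of scalar adaptation replaces them. In particular, no perturbation function in Eq. (2) avoids the lower bound unless it breaks the invariance or brings the number of stored vectors to order $d$.

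The results are asymptotic, and the condition numbers in the proofs are much larger than those of common benchmarks. It remains open whether a small invariant swarm needs time $\kappa^{\Omega(1)}$. No lower bound is proven here for exact evaluations of a convex function, and Theorem 3(c) shows that a different instance would be needed for one. Methods that combine a diagonal scaling with a few stored directions are also outside the model and deserve a separate study.

## Appendix 1

This appendix proves Theorem 1. The objective function is first replaced by a surrogate with many symmetries. These symmetries are then used to show that the surrogate is so close to $F$ that the noise hides the difference.

Write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$. Put $E_{\ge j}=E_j\oplus\dots\oplus E_{L+1}$, with projection $P_{\ge j}$.

The following published estimate is used (Davidson and Szarek 2001, Theorem II.13). Let $\Gamma$ be a $p\times r$ matrix with independent standard normal entries, and let $u\ge0$. Its largest singular value exceeds $\sqrt p+\sqrt r+u$ with probability at most $e^{-u^2/2}$. If $p\ge r$, its smallest singular value is below $\sqrt p-\sqrt r-u$ with probability at most $e^{-u^2/2}$.

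**Lemma 1** *Let $2k\le m\le d$. Let $C$ and $D\subseteq N$ be subspaces of $\mathbb R^d$ with $\dim C\le k$ and $\dim D\ge m-k$. Let $Z$ be a random subspace of $N$, of dimension at most $k$, whose law is invariant under the orthogonal maps of $N$. Consider the property*

$$|\Pi_Cz|\le\alpha|\Pi_Dz|\quad\text{and}\quad|z|\le\beta|\Pi_Dz|\qquad\text{for all } z\in Z. \tag{7}$$

(a) *If $b\ge k$ and $m\ge36b$, then (7) with $\alpha=6\sqrt{b/m}$ and $\beta=\sqrt d$ fails with probability at most $3e^{-b/2}$.*

(b) *For any $\alpha=\beta\ge1$, (7) fails with probability at most $d^2/\beta$.*

*Proof* Condition on $r=\dim Z$. The case $r=0$ is trivial. Otherwise $Z$ is uniform among the $r$-dimensional subspaces of $N$.

(a) Represent $Z$ as the range of a standard Gaussian map $\Gamma:\mathbb R^r\to N$. Put $C'=\Pi_NC$. Then $\dim C'\le k$, and $|\Pi_Cz|\le|\Pi_{C'}z|$ for $z\in N$. Apply the quoted estimate three times with $u=\sqrt b$. Except with probability $3e^{-b/2}$, every unit vector $c\in\mathbb R^r$ satisfies

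$$|\Pi_D\Gamma c|\ge\sqrt{m-k}-2\sqrt b\ge\sqrt m-3\sqrt b\ge\tfrac12\sqrt m\ge3,$$

$$|\Pi_{C'}\Gamma c|\le3\sqrt b,\qquad|\Gamma c|\le\sqrt d+2\sqrt b\le\tfrac43\sqrt d .$$

These inequalities give (7).

(b) Represent $Z$ as the span of a uniformly random orthonormal system $z_1,\dots,z_r$ in $N$. For each $i$, choose a unit vector $a_i\in D$ orthogonal to all $z_l$ with $l\ne i$, as a function of those vectors. This is possible because $\dim D\ge r$.

If (7) fails, some unit vector $z=\sum_l c_lz_l$ has $|\Pi_Dz|<1/\beta$. Some index has $|c_i|\ge r^{-1/2}$. Since $a_i\cdot z=c_i\,a_i\cdot z_i$, it follows that $|a_i\cdot z_i|<\sqrt r/\beta$.

Given the other vectors, $z_i$ is uniform on the unit sphere of a space of dimension at most $d$ that contains $a_i$. A coordinate of such a vector has absolute value below $\rho$ with probability at most $\rho\sqrt d$. The failure probability is therefore at most $r\sqrt{rd}/\beta\le d^2/\beta$. □

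From now on, set $(\alpha,\beta)=(s^{-1/2},\sqrt d)$ under choice (a) of the theorem, and $\alpha=\beta=4d^2T/\eta$ under choice (b). Under choice (a), take $b=\lceil k+2\ln(12T/\eta)\rceil$. In both cases, the failure probability in Lemma 1 is at most $\eta/(4T)$. Define

$$\Lambda=s\beta(1+\alpha^2)^{s/2},\qquad\gamma=\delta\Lambda\sqrt L .$$

**Observation** Under either choice,

$$\gamma\le\frac{\eta\sigma}{8kT}. \tag{8}$$

Under (a), this follows from $\Lambda\le2s\sqrt d$ and $16ks\sqrt L\le mL<d$. Under (b), put $B=5d^2T/\eta$. Each of $s$, $\beta$ and $\sqrt{1+\alpha^2}$ is at most $B$. Hence $\Lambda\le B^{s+2}$ and $\gamma\le\sigma\sqrt L/B$, and (8) follows from $8k\sqrt L\le5d^2$.

**The surrogate run.** For $0\le t<T$ and $1\le j\le L+1$, let

$$t_j=s^{j-1}\lfloor t/s^{j-1}\rfloor,\qquad Y_j(t)=P_{\ge j}W_{t_j}.$$

Thus $Y_j$ is a projected copy of the stored span that is refreshed every $s^{j-1}$ iterations. We have $Y_1(t)=W_t$. We also have $Y_{L+1}(t)=\{0\}$, because $t_{L+1}=0$ and $X_0=0$.

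For $v\in W_t$, define a chain of projections and a surrogate value:

$$v_1=v,\qquad v_{j+1}=\Pi_{Y_{j+1}(t)}v_j,\qquad G_t(v)=\delta^{2L}+\sum_{j=1}^L\delta^{2(j-1)}|P_jv_j|^2. \tag{9}$$

The function $G_t$ is determined by $X_0,\dots,X_t$, and $G_t\ge F(0)$. In the *surrogate run*, the method uses its usual kernel, but an evaluation at $v$ in iteration $t$ returns $G_t(v)e^\zeta$.

A *step of level* $j\le L$ is a pair of times $\tau$ and $\tau'=\tau+s^{j-1}<T$, where $\tau$ is a multiple of $s^{j-1}$. For such a step put

$$Y=Y_j(\tau),\quad N=E_{\ge j}\cap Y^\perp,\quad C=P_jY,\quad D=E_j\cap Y^\perp,\quad Z=\Pi_NY_j(\tau').$$

Then $E_j$ is the orthogonal sum of $C$ and $D$, and the dimension assumptions of Lemma 1 hold. The step is called *regular* if it satisfies (7). Let $\mathcal A_t$ be the event that all steps of all levels with $\tau'\le t$ are regular. This event is determined by $X_0,\dots,X_t$.

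**Lemma 2** *In the surrogate run, $\mathcal A_{T-1}$ has probability at least $1-\eta/2$.*

*Proof* Fix a step of level $j$ and condition on all states up to time $\tau$. Let $R$ be an orthogonal map that is the identity on

$$N^\perp=E_1\oplus\dots\oplus E_{j-1}\oplus Y .$$

Since $W_\tau\subseteq N^\perp$, we have $RX_\tau=X_\tau$. Moreover, $P_iR=P_i$ for $i<j$, and $R$ commutes with $P_{\ge i}$ for $i\le j$.

Compare a continuation $(X_t,\theta_t)_{\tau\le t\le\tau'}$ with the rotated continuation $(RX_t,\theta_t)_{\tau\le t\le\tau'}$, both attached to the same past. Let $\tau\le t<\tau'$.

- For $i\le j$ we have $t_i\ge\tau$, so the rotation replaces $Y_i(t)$ by $RY_i(t)$.
- For $i\ge j$ we have $t_i\le\tau$, so $Y_i(t)$ is unchanged.

The chain (9) of $Rv$ in the rotated continuation therefore begins with $Rv_1,\dots,Rv_j$. But $v_j\in Y_j(t)=Y$, so $Rv_j=v_j$, and the two chains coincide from index $j$ onwards. For $i<j$ we have $P_iRv_i=P_iv_i$. Hence the surrogate value of $Rv$ in the rotated continuation equals that of $v$ in the original one.

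By (3) and induction on $t$, the two continuations have the same conditional law. In particular, $Z$ and $RZ$ have the same conditional law for every such $R$. Lemma 1 shows that the step is irregular with probability at most $\eta/(4T)$. The number of steps is at most $\sum_{j\ge1}T/s^{j-1}\le2T$. □

**Lemma 3** *On $\mathcal A_t$, for every $j\le L$ and every $v\in Y_j(t)$,*

$$\operatorname{dist}(v,Y_{j+1}(t))\le\Lambda\,|P_jv| .$$

*Proof* Write $t_j=t_{j+1}+qs^{j-1}$ with $0\le q<s$, and put $Y^{(i)}=Y_j(t_{j+1}+is^{j-1})$ for $0\le i\le q$. Then $Y^{(q)}=Y_j(t)$ and $P_{\ge j+1}Y^{(0)}=Y_{j+1}(t)$. With $\rho=\sqrt{1+\alpha^2}$, we show by induction that

$$\operatorname{dist}(v,Y_{j+1}(t))\le(i+1)\beta\rho^i\,|P_jv|\qquad\text{for all } v\in Y^{(i)}. \tag{10}$$

For $i=0$, the distance is at most $|v-P_{\ge j+1}v|=|P_jv|$, and $\beta\ge1$.

Now let $v\in Y^{(i+1)}$, and use the notation of the regular step that leads from $Y=Y^{(i)}$ to $Y^{(i+1)}$. Write $v=w+z$ with $w=\Pi_Yv$ and $z\in Z$. Since $w\perp D$, we have $\Pi_Dz=\Pi_Dv$ and $P_jw=\Pi_Cv-\Pi_Cz$. By (7) and the Cauchy–Schwarz inequality,

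$$|z|\le\beta|P_jv|,\qquad|P_jw|\le|\Pi_Cv|+\alpha|\Pi_Dv|\le\rho|P_jv| .$$

Applying (10) to $w$ gives

$$\operatorname{dist}(v,Y_{j+1}(t))\le\big((i+1)\beta\rho^{i+1}+\beta\big)|P_jv|\le(i+2)\beta\rho^{i+1}|P_jv| .$$

This proves (10). The case $i=q$ gives the lemma. □

**Lemma 4** *On $\mathcal A_t$, every $v\in W_t$ satisfies*

$$(1-\gamma)^2G_t(v)\le F(v)\le(1+\gamma)^2G_t(v).$$

*Proof* Put $e_j=v_j-v_{j+1}$. Since $v_{L+1}=0$, we have $v=\sum_{j=1}^Le_j$. Also $e_j\in E_{\ge j}$ and $P_je_j=P_jv_j$. Lemma 3 gives $|e_j|\le\Lambda|P_jv_j|$. Now

$$A(v-x^*)=\Big(\sum_{j=1}^L\delta^{j-1}P_jv_j-\delta^Lx^*\Big)+\sum_{j=1}^LAP_{\ge j+1}e_j .$$

The terms in the parentheses lie in different blocks, so their sum has norm $\sqrt{G_t(v)}$. The last sum has norm at most

$$\sum_{j=1}^L\delta^j|e_j|\le\delta\Lambda\sum_{j=1}^L\delta^{j-1}|P_jv_j|\le\gamma\sqrt{G_t(v)} .$$

The triangle inequality completes the proof. □

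*Proof of Theorem 1* By (8), $\gamma\le1/2$. Lemma 4 therefore gives $|\ln F(v)-\ln G_t(v)|\le4\gamma$ for $v\in W_t$ on $\mathcal A_t$. By (4), a true observation and a surrogate observation at $v$ are then at total variation distance at most $4\gamma/\sigma$.

Construct the true run and the surrogate run together. As long as their histories agree and $\mathcal A_t$ holds, couple each of the $k$ pairs of observations maximally. If all the observations agree, use the same draw from $K$ in both runs. Otherwise let the runs continue independently. Each run then has its correct law.

The surrogate run violates $\mathcal A_{T-1}$ with probability at most $\eta/2$, by Lemma 2. Some maximally coupled pair disagrees with probability at most $4kT\gamma/\sigma\le\eta/2$. If neither happens, the runs coincide at all times $t<T$, and for $v\in W_t$,

$$F(v)\ge(1-\gamma)^2G_t(v)\ge(1-2\gamma)F(0)\ge(1-1/T)F(0).\qquad\square$$

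## Appendix 2

This appendix proves Theorem 2. A deterministic function returns the same value when a point is revisited, and $F_h$ has the same relative error along each ray from $x^*$. The following lemma deals with both differences from independent noise.

**Lemma 5** *Let $d>3k$. In a run of an invariant $k$-vector method, the following statements hold almost surely.*

(i) *An evaluated point that leaves the stored span never returns to it.*

(ii) *No evaluated point equals $x^*$, and distinct evaluated points lie on distinct rays from $x^*$.*

*Proof* Condition on the run up to and including the observations at time $t$. Let $V\supseteq W_t$ be a subspace of dimension at most $2k$, and let $y\notin V$, both determined by this information. By (3), the law of $\Pi_{V^\perp}W_{t+1}$ is invariant under the orthogonal maps of $V^\perp$. Its dimension is at most $k<\dim V^\perp$, so it contains the nonzero vector $\Pi_{V^\perp}y$ with probability zero. Thus $y\notin V+W_{t+1}$ almost surely.

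Induction with $V=W_t$ gives (i). Since $W_0=\{0\}$, it also gives $x^*\notin W_t$ for all $t$. For fixed $\tau$, induction on $t\ge\tau$ with $V=W_\tau+W_t$ then gives $x^*\notin W_\tau+W_t$.

If distinct points $x\in W_\tau$ and $x'\in W_t$ were on one ray, we would have $x'-x^*=\lambda(x-x^*)$ with $\lambda\ne1$. This would put $x^*=(x'-\lambda x)/(1-\lambda)$ in $W_\tau+W_t$. □

*Proof of Theorem 2* Given the method $\mathcal M$, define a method $\mathcal M'$ that reuses old observations. Its scalar memory also holds a list of pairs $(c,o)$, where $X_tc$ is an evaluated point and $o$ is its first observed value. After a move from $X$ to $X'$, an entry is deleted if $Xc$ is outside the span of $X'$. Otherwise $c$ is replaced by $(X')^+Xc$, where $+$ denotes the pseudoinverse.

The columns of $X_t$ are processed in order. If a column is a listed point, its recorded value is passed to $\mathcal M$. If not, the new observation is passed on and added to the list. None of these operations changes when $X$ and $X'$ are rotated together. Hence $\mathcal M'$ is an invariant $k$-vector method.

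Run $\mathcal M'$ on $F$ for times $t<T$, with noise uniform on $[-\sigma,\sigma]$. By Theorem 1, (6) holds with probability at least $1-\eta$. By Lemma 5(i), each distinct point receives one independent error and keeps it throughout the run.

Call $(x-x^*)/|x-x^*|$ the *direction* of $x$. By Lemma 5(ii), there is $\rho>0$ such that, with probability at least $1-\eta/2$, the directions of distinct evaluated points are more than $\rho$ apart.

Partition the unit sphere into finitely many Borel sets of diameter at most $\rho$. The expected number of evaluated directions in a set defines a finite Borel measure. By inner regularity, we can choose a compact subset $C_i$ of each cell such that, with probability at least $1-\eta/2$, all evaluated directions lie in $\bigcup_iC_i$. Take smooth functions $\chi_i$ with values in $[0,1]$ and disjoint supports, with $\chi_i=1$ on $C_i$. Put

$$h=\sum_i\zeta_i\chi_i,$$

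where the $\zeta_i$ are independent and uniform on $[-\sigma,\sigma]$. Then $|h|\le\sigma$.

Now run $\mathcal M$ on $F_h$, revealing each $\zeta_i$ when it is first needed. This run has the same law as the run of $\mathcal M'$ for as long as every evaluated point has its direction in some $C_i$ and no two distinct points share a $C_i$. For $\mathcal M'$, this condition holds throughout with probability at least $1-\eta$.

Consequently (6) holds for $\mathcal M$ with probability at least $1-2\eta$ on average over $h$, and hence for some fixed $h$. Finally, $F_h(v)\ge e^{-\sigma}F(v)$ and $F(0)\ge e^{-\sigma}F_h(0)$. □

## Appendix 3

This appendix proves Theorem 3. The constructions use familiar tools: rescaled quadratic interpolation, coordinate search, and the randomized Kaczmarz iteration (Strohmer and Vershynin 2009). In (a) and (b), put $\sigma=1/(100d)$.

*Proof of (a)* Place $d$ particles at a uniformly random orthonormal basis and leave them at rest. The remaining particle can move to any combination of these vectors whose coefficients are held in the scalar memory. Such a method is invariant. In this basis the problem still belongs to the class (1), so it suffices to describe an algorithm in coordinates.

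Put $\lambda=\varepsilon/4$ and consider the following quadratic form on $\mathbb R^{d+1}$:

$$q(y,\tau)=(y-\tau x^*)^{\mathsf T}H(y-\tau x^*)+\lambda(|y|^2+\tau^2).$$

Its matrix $M$ satisfies $\lambda I\preceq M\preceq3I$. For $\tau\ne0$, the first term equals $\tau^2F(y/\tau)$. One evaluation thus gives $q(y,\tau)$ with relative error at most $e^\sigma-1\le1.5\sigma$.

Maintain an invertible matrix $B$ such that $S=B^{\mathsf T}MB\preceq I$, starting from $B=I/2$. Let $\mu$ be the least eigenvalue of $S$, so that initially $\mu\ge\lambda/4$. One pass consists of three steps.

1. Multiply $B$ on the right by an orthogonal matrix that makes its last row positive. This preserves the spectrum of $S$.
2. Evaluate $q$ at the columns $b_i$ and at the sums $b_i+b_l$ with $i\ne l$. Their true values are at most 1 and 2, respectively. Polarization gives each entry of $S$ with error at most $3\sigma$. The error in operator norm is at most $3\sigma(d+1)\le1/8$.
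3. Add $I/8$ to the estimate, obtaining $\widehat S$ with $S\preceq\widehat S\preceq S+I/4$. Replace $B$ by $B\widehat S^{-1/2}$.

The new $S$ is again at most $I$. Since $\widehat S\preceq(1+1/(4\mu))S$, its least eigenvalue is at least

$$\frac{4\mu}{4\mu+1}\ge\min(2\mu,1/2).$$

After $O(\log(1/\varepsilon))$ passes of $O(d^2)$ evaluations each, $\mu\ge1/2$. The known form $\widehat q$ with matrix $(BB^{\mathsf T})^{-1}$ then satisfies $q\le\widehat q\le2q$. If $y$ minimizes $\widehat q(\cdot,1)$, then

$$F(y)\le\widehat q(y,1)\le\widehat q(x^*,1)\le2q(x^*,1)\le4\lambda=\varepsilon.\qquad\square$$

*Proof of (b)* Start with personal best $p=0$, and let $o$ denote the recorded value of $p$. In each iteration, move to $p\pm2^je_i$, where $e_i$ is a coordinate vector. The sign, the index $i$ and the integer $j$ are uniformly random, subject to

$$\tfrac12\sqrt{\varepsilon/d}\le2^j\le2\sqrt\kappa .$$

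Update $p$ and $o$ if the observed value is smaller than $o$.

Since $o$ never increases, $F(p)\le e^{2\sigma}F(0)\le4$, and so $|p-x^*|\le2\sqrt\kappa$. Suppose that $F(p)>\varepsilon$. Some coordinate contributes at least $F(p)/d$ to $F(p)$, and it has $|p_i-x_i^*|\ge\sqrt{\varepsilon/d}$. One of the $O(d\log(d\kappa/\varepsilon))$ possible moves at least halves this difference. Its observed value is at most

$$e^{2\sigma}\Big(1-\frac3{4d}\Big)o\le e^{-1/(2d)}o .$$

Initially $o\le e^\sigma$, and $o>e^{-\sigma}\varepsilon$ as long as $F(p)>\varepsilon$. Hence $O(d\log(1/\varepsilon))$ such moves suffice. The expected waiting time for each is $O(d\log(d\kappa/\varepsilon))$. □

*Proof of (c)* To estimate $\nabla F(y)$, store $y+u$, $y-u$ and an estimate $g$, initially zero. Here $u$ is a fresh uniformly random unit vector in each iteration. The two values give $u\cdot\nabla F(y)$ exactly. The update

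$$g\leftarrow g+\big(u\cdot(\nabla F(y)-g)\big)u$$

is invariant and multiplies the expected squared error by $1-1/d$. Put $\rho=\sqrt\varepsilon\,(2\kappa)^{-r}$. By Markov's inequality, after $\lceil d\ln(r/(\eta\rho^2))\rceil$ updates we have $|g-\nabla F(y)|\le\rho|\nabla F(y)|$, except with probability $\eta/r$.

Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues. Starting from $y_0=0$, set $y_i=y_{i-1}-g_i/(2\lambda_i)$, where $g_i$ is such an estimate at $y_{i-1}$. If all the estimates succeed, the errors $\Delta_i=y_i-x^*$ satisfy

$$\Delta_i=(I-H/\lambda_i)\Delta_{i-1}+w_i,\qquad|w_i|\le\rho\kappa|\Delta_{i-1}|,\qquad\|I-H/\lambda_i\|\le\kappa .$$

Thus $|\Delta_i|\le(2\kappa)^i$. The product of the $r$ matrices $I-H/\lambda_i$ is zero, so

$$|\Delta_r|\le\sum_{i=1}^r\kappa^{r-i}\rho\kappa(2\kappa)^{i-1}\le\rho(2\kappa)^r=\sqrt\varepsilon .$$

Hence $F(y_r)\le\varepsilon$, and the number of iterations is as stated. □
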